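# Static Policies for Revenue Management over Time Intervals: A Constant Adaptivity Gap under Markov Chain Choice

Claude

*Autonomous unpublished manuscript*

We consider a firm that rents unique resources, each with unit capacity, to customers who book intervals of days in advance. A static policy fixes the assortment for every possible booking request before the selling horizon starts and never looks at which resources are available. Static policies can be rolled out exactly, but their known guarantees deteriorate as the range of stay lengths grows. We ask how much the best static policy loses against the optimal policy. We show that the loss is at most a constant factor when arrivals are independent across time periods and customers follow the Markov chain choice model, which includes the multinomial logit model. In particular, we give a deterministic polynomial-time algorithm to find a static policy that obtains at least 1/77 of the optimal total expected revenue, whatever the number of resources and the lengths of the stays. The rollout of this policy inherits the guarantee. Our construction uses a linear program that tracks the probability that each interval of days is available. We also note that static policies cannot guarantee more than $1-1/e$.

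## 1. Introduction

When a hotel sells a room for a few nights, it splits the calendar of that room into pieces. Whether a later booking is worth accepting depends on the piece in which it falls. A short stay may be harmless in a piece that is already short, and costly in a piece that could still hold a long stay. It would seem that a good policy has to watch the calendar closely.

Rusmevichientong et al. (2023) study this problem with unique resources and customer choice. Their work centers on *static policies*, which ignore the calendar altogether. They show that the value functions of any static policy can be computed in polynomial time, so one can roll it out exactly and keep its performance guarantee. They also construct static policies with guarantees of $1/(2\mathsf D_{\max})$ and $1/(2+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil)$, where $\mathsf D_{\max}$ and $\mathsf D_{\min}$ are the longest and shortest stays. Later work obtains constant guarantees under specific choice models, but by moving to policies that track a state for each resource.

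This leaves a question about the static class itself. *How much does the best static policy lose against the optimal policy?* The worst-case ratio of the optimal revenue to the best static revenue is the adaptivity gap. If it grew with the length of the stays, then a dependence on $\mathsf D_{\max}$ would be unavoidable for any static policy. We show that it is bounded under Markov chain choice. To our knowledge, this was not known even with one resource and no customer choice.

**Main Contributions:** We give a static policy with a constant guarantee, together with the upper bound and rounding method on which it rests.

*Constant Adaptivity Gap.* Under independent arrivals and Markov chain choice, we compute one fixed assortment for each possible request so as to obtain at least $1/77$ of the optimal total expected revenue (Theorem 5.1). Arrival probabilities may vary over time, and the interval requested at each time period may be random. The rollout of this policy has the same guarantee (Corollary 5.2).

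*Upper Bound Through Availability Probabilities.* No policy obtains a constant fraction of the standard linear programming approximation on all instances. We use a linear program with a variable for the probability that a resource is available over an interval at a time period. Its key constraint says how fast this probability must fall when the resource is sold for stays inside the interval (Proposition 3.1).

*Rounding Along Levels of Availability.* The difficulty for a static policy is that one long request can contain any number of earlier short requests. We arrange the requests along a scale of levels according to their availability probabilities. We show that the congestion inside an interval grows only logarithmically along this scale (Lemma 4.2). This lets us move each congested request to levels where the congestion is moderate. The moved requests do not create a new version of the same problem, because those that can harm a given later request all share a day (Lemma 4.3).

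Our constant is small, and we have not optimized it. When $\mathsf D_{\min}=1$, it exceeds the guarantees of Rusmevichientong et al. (2023) only for $\mathsf D_{\max}\ge77$. Since static policies can be evaluated exactly, one can always use the best of their policies and ours. Their guarantees also hold for every substitutable choice model, whereas ours requires Markov chain choice.

**Literature Review:** When each sale uses one unit of one resource, policies that ignore the remaining inventories are known to have constant guarantees; see Ma et al. (2021) and Fadin and Topaloglu (2026). For requests over intervals, Chawla et al. (2019) give static bundle prices that obtain an $\Omega(\log\log\mathsf D_{\max}/\log\mathsf D_{\max})$ fraction of the hindsight optimal welfare. Im and Wang (2011) show that no online policy can improve this order against the hindsight optimum, even with one resource. The standard linear program bounds the hindsight optimum from above, so it cannot certify a constant guarantee.

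The closest work compares adaptive policies with the optimal policy. Under multinomial logit choice, Hu and Wu (2026) obtain a guarantee of 0.271 when each time period has one possible request, and 0.171 when the request is random. With one possible request per period, Zhang et al. (2026) obtain $1/2$ under multinomial logit choice and $(1-1/e)/2$ under Markov chain choice. These constants are better than ours. However, both papers maintain virtual calendars that are updated as customers book, so their policies are not static and the exact rollout result does not apply to them. For Markov chain choice with random requests, we are not aware of an earlier constant guarantee even among adaptive policies.

We borrow several ideas. Bounding a sale probability by an availability probability goes back at least to Papadimitriou et al. (2024), and Hu and Wu (2026) use it for intervals. Lemma 2.1 is a standard consequence of the Markov property, which Zhang et al. (2026) exploit for a similar purpose. Assigning intervals to levels is inspired by the online coloring algorithm of Kierstead and Trotter (1981). Lemmas 4.4 and 4.5 are standard facts about intervals, which we prove for completeness. The union bound in Section 5 is of the kind used in contention resolution; see Chekuri et al. (2014).

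**Organization:** In Section 2, we formulate the problem. In Section 3, we give our upper bound. In Section 4, we round its solution for one resource. In Section 5, we combine the resources into a static policy. In Section 6, we give limits on static policies. In Section 7, we conclude.

## 2. Problem Formulation

The resources are indexed by $\mathcal N=\{1,\dots,N\}$, the days of use by $\mathcal T=\{1,\dots,T\}$ and the time periods of the selling horizon by $\{1,\dots,Q\}$. Each resource has one unit of capacity on each day.

There is a finite set $\mathcal K$ of possible requests. Request $k$ belongs to time period $q_k$, asks for the interval $I_k=[s_k,f_k]\subseteq\mathcal T$ and arrives with probability $\lambda_k$. At most one request arrives at each time period, and arrivals at different periods are independent.

When request $k$ arrives, we offer an assortment $S\subseteq\mathcal N$, and the customer chooses resource $i\in S$ with probability $\phi_i^k(S)$. If this resource is available on all days in $I_k$, then she books these days and we earn $r_{ik}\ge0$. Otherwise, she leaves. The model of Rusmevichientong et al. (2023) has one request for each pair of a time period and an interval.

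A policy may use the whole history to pick its assortments. We write $\mathsf{OPT}$ for the optimal total expected revenue. A *static policy* is a collection $\{S_k:k\in\mathcal K\}$, where $S_k$ is offered whenever request $k$ arrives. Drawing the assortments at random in advance gives a mixture of such policies, so it cannot improve on the best one.

Choices follow the Markov chain choice model of Blanchet et al. (2016). For each request, there is a Markov chain on $\mathcal N\cup\{0\}$ with a given initial distribution, in which state 0 is absorbing. The customer runs this chain, independently of everything else, and chooses the first offered resource that she visits. If she visits none, then she leaves. When the successive states are independent draws until absorption, we get the multinomial logit model.

Let $v_{ik}=\phi_i^k(\{i\})$ be the probability that the chain for request $k$ visits $i$. Let $h^k_{ni}$ be the probability that this chain visits $i$ when started at $n$, so $h^k_{ii}=1$. These probabilities can be computed by solving linear systems. We set $p_{ik}=\lambda_kv_{ik}$, which is the probability that request $k$ arrives and chooses resource $i$ when it is offered alone. The next lemma is all that we use about the choice model.

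**Lemma 2.1 (Substitution Bounds)** *For each $k\in\mathcal K$, $S\subseteq\mathcal N$ and $i\in\mathcal N$, we have $\sum_{n\in S}\phi_n^k(S)\,h^k_{ni}\le v_{ik}$. Furthermore, if $i\in S$, then*
$$v_{ik}-\sum_{n\in S\setminus\{i\}}v_{nk}\,h^k_{ni}\;\le\;\phi_i^k(S)\;\le\;v_{ik}.\tag{1}$$

*Proof:* By the Markov property, $\sum_{n\in S}\phi_n^k(S)h^k_{ni}$ is the probability that the chain visits $i$ at or after its first visit to $S$. This probability is at most $v_{ik}$, and it equals $v_{ik}$ when $i\in S$. Thus, for $i\in S$, we have $\phi_i^k(S)=v_{ik}-\sum_{n\in S\setminus\{i\}}\phi_n^k(S)h^k_{ni}$. This identity gives the upper bound in (1). Applying that upper bound to each $\phi_n^k(S)$ in the identity gives the lower bound. ■

## 3. Upper Bound Through Availability Probabilities

We use two sets of decision variables. For each interval $I\subseteq\mathcal T$ and $q=1,\dots,Q+1$, the variable $A_i^q(I)$ is the probability that resource $i$ is available on all days in $I$ at the start of time period $q$. We abbreviate $a_{ik}=A_i^{q_k}(I_k)$. The variable $x_{ik}$ is scaled so that $p_{ik}x_{ik}$ is the probability that request $k$ books resource $i$.

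Writing $[y]^+=\max\{y,0\}$, let $\mathsf Z^*$ be the maximum of $\sum_{i\in\mathcal N}\sum_{k\in\mathcal K}r_{ik}\,p_{ik}\,x_{ik}$ subject to

$$0\le x_{ik}\le a_{ik}\qquad\forall\,i,k,\tag{2}$$

$$0\le A_i^q(I)\le A_i^q(I')\le1\qquad\forall\,i,q,\ I'\subseteq I,\tag{3}$$

$$A_i^q(I)-A_i^{q+1}(I)\;\ge\sum_{k:\,q_k=q,\ I_k\subseteq I}p_{ik}\big[x_{ik}-a_{ik}+A_i^q(I)\big]^+\qquad\forall\,i,I,\ q\le Q,\tag{4}$$

$$\sum_{k:\,\ell\in I_k}p_{ik}\,x_{ik}\le1\qquad\forall\,i,\ \ell\in\mathcal T,\tag{5}$$

$$\sum_{n\in\mathcal N}h^k_{ni}\,p_{nk}\,x_{nk}\le p_{ik}\qquad\forall\,i,k.\tag{6}$$

With an auxiliary variable for each positive part, this is a linear program of polynomial size.

To interpret (4), note that a policy can sell a stay inside $I$ without hurting $I$ on those sample paths where $I$ is already lost. Such paths provide a probability of only $a_{ik}-A_i^q(I)$. Any sales beyond that must reduce the availability of $I$.

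**Proposition 3.1 (Upper Bound)** *We have $\mathsf Z^*\ge\mathsf{OPT}$.*

*Proof:* Fix any policy and give the variables the meanings above, with $x_{ik}=0$ if $p_{ik}=0$. The objective value is the total expected revenue of the policy. Constraint (3) is immediate, and (5) holds because each resource is sold at most once for each day.

By (1) and the independence of the arrivals, each event $E$ determined before time period $q_k$ satisfies
$$\mathbb P\{E\text{ and request }k\text{ books }i\}\le p_{ik}\,\mathbb P\{E\}.$$
Taking $E$ to be the event that resource $i$ is available over $I_k$ gives (2).

Next, let $q=q_k$ and $I\supseteq I_k$. Take $E$ to be the event that resource $i$ is available over $I_k$ but not over $I$, so $\mathbb P\{E\}=a_{ik}-A_i^q(I)$. It follows that, with probability at least $p_{ik}[x_{ik}-a_{ik}+A_i^q(I)]^+$, resource $i$ is available over $I$ and request $k$ books it. These events are disjoint for different requests at time period $q$, and each makes $I$ unavailable. Thus, (4) holds.

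Lastly, letting $S$ be the random assortment that the policy would offer to request $k$, we have $p_{nk}x_{nk}\le\lambda_k\,\mathbb E\{\phi_n^k(S)\}$. The first inequality in Lemma 2.1 then gives (6). ■

## 4. Offer Probabilities for a Single Resource

We fix an optimal solution to the linear program, taking $x_{ik}=0$ whenever $p_{ik}=0$. In this section, we focus on one resource and drop its index. For each request $k$, let
$$\mathcal O(k)=\{j\in\mathcal K:q_j<q_k,\ I_j\cap I_k\ne\varnothing\}$$
be the requests that can block it.

We want to offer the resource to each request $k$ with probability proportional to $x_k$, in such a way that the request is unlikely to be blocked. Independent offers do not work, because $\sum_{j\in\mathcal O(k)}p_jx_j$ can be arbitrarily large. The next theorem shows that we can correlate the offers in advance.

**Theorem 4.1 (Rounding for One Resource)** *Given a solution to (2)–(5), we can compute in polynomial time the distribution of a random vector $\boldsymbol z\in[0,1]^{\mathcal K}$, with polynomially many possible values, that has two properties.*

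*(i) For each $k\in\mathcal K$, we have $\mathbb E\{z_k\}=x_k/40$.*

*(ii) In each realization, if $z_k>0$, then $\sum_{j\in\mathcal O(k)}p_jz_j\le9/20$.*

The rest of this section proves the theorem. We set $z_k=0$ for the requests with $x_k=0$ and remove them. The constraints continue to hold, and all remaining requests have $p_k>0$ and $x_k>0$.

### 4.1 Congestion Inside an Interval

We write $j\prec k$ if $q_j<q_k$ and $I_j\subseteq I_k$. This relation is transitive. By (4), $A^q(I)$ is nonincreasing in $q$. Using (3) as well, we get
$$a_j\;\ge\;A^{q_j}(I_k)\;\ge\;a_k\qquad\text{whenever }j\prec k.\tag{7}$$

It helps to picture a copy of the resource at each *level* $u\in[0,1)$, with request $k$ finding its interval available at the levels below $a_k$. Let $b_k=a_k-x_k\ge0$. By (7), later requests that contain $I_k$ have availability at most $a_k$, so request $k$ does the least harm if it uses the top levels $[b_k,a_k)$.

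We measure the interference that remains through the *congestion* of request $k$ at level $u$, defined as
$$M_k(u)=\frac17\sum_{j\prec k}p_j\,\frac{[u-b_j]^+}{a_j-u}\qquad\text{for }0\le u<a_k.\tag{8}$$
By (7), the denominators are positive. The function $M_k$ is continuous and nondecreasing, and $M_k(0)=0$. It can be large near $a_k$, but the next lemma shows that it cannot rise abruptly.

**Lemma 4.2 (Logarithmic Growth)** *For $0\le u\le u'<a_k$, we have*
$$M_k(u')-M_k(u)\;\le\;\frac17\,\ln\frac{a_k-u}{a_k-u'}.$$

*Proof:* Let $\alpha_q=A^q(I_k)$, so that $\alpha_1\ge\dots\ge\alpha_{q_k}=a_k$. Fix $u<a_k$. For $b\le u$, the expression
$$\frac{a-b}{(a-u)^2}=\frac1{a-u}+\frac{u-b}{(a-u)^2}$$
is decreasing in $a$ over $a>u$. The right derivative of $M_k$ satisfies
$$
\begin{aligned}
7M_k'(u)&=\sum_{j\prec k:\ b_j\le u}p_j\,\frac{a_j-b_j}{(a_j-u)^2}
\;\overset{(a)}{\le}\;\sum_{q<q_k}\ \sum_{j\prec k:\ q_j=q}p_j\,\frac{[\alpha_q-b_j]^+}{(\alpha_q-u)^2}\\
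&\overset{(b)}{\le}\sum_{q<q_k}\frac{\alpha_q-\alpha_{q+1}}{(\alpha_q-u)^2}
\;\overset{(c)}{\le}\;\sum_{q<q_k}\Big(\frac1{\alpha_{q+1}-u}-\frac1{\alpha_q-u}\Big)\;\le\;\frac1{a_k-u}.
\end{aligned}
$$
Here, $(a)$ uses the monotonicity just noted, along with $a_j\ge\alpha_{q_j}>u$ from (7). Inequality $(b)$ is constraint (4) for the interval $I_k$, because $x_j-a_j+\alpha_q=\alpha_q-b_j$. Lastly, $(c)$ holds because $u<\alpha_{q+1}\le\alpha_q$. Integrating gives the result. ■

### 4.2 Assigning Levels to the Requests

We choose a depth $d_k$ for each request as follows.

- **Regular Requests:** If $M_k(a_k-x_k/8)\le1/10$, then we call request $k$ *regular* and set $d_k=x_k/8$.
- **Shifted Requests:** Otherwise, we call request $k$ *shifted* and choose $d_k\in[x_k/8,\,a_k]$ such that $0.1\le M_k(a_k-d_k)\le0.1005$.

The second choice is possible because $M_k$ is continuous and $M_k(0)=0$. By Lemma 4.2, the slope of $M_k$ on $[0,a_k-x_k/8]$ is at most $8/(7x_k)$, so bisection finds $d_k$ in polynomial time. Shifting a request does not change any of the congestion functions, which depend only on the solution to the linear program.

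We assign request $k$ to the levels $R_k=[a_k-d_k,\ a_k-d_k/2)\subseteq[0,1)$. Its offer probability at level $u$ is
$$w_k(u)=\frac{x_k}{8d_k}\,\mathbb 1_{\{u\in R_k\}}.$$
Thus, a shifted request uses more levels than a regular one with the same $x_k$, but with a smaller probability at each. In both cases,
$$0\le w_k(u)\le1\qquad\text{and}\qquad\int_0^1w_k(u)\,du=\frac{x_k}{16}.\tag{9}$$

For $u\in R_k$, Lemma 4.2 gives $M_k(u)\le0.1005+\frac17\ln2<\frac15$. Therefore, for each $u\in R_k$,
$$M_k(u)<\tfrac15,\qquad\text{and if }k\text{ is shifted, then }M_k(u)\ge\tfrac1{10}.\tag{10}$$

One might expect that it is best to move a request to levels with no congestion at all. The lower bound in (10), however, is what keeps the shifted requests under control.

**Lemma 4.3 (Requests Inside an Interval)** *Fix a request $k$ and a level $u\in R_k$.*

*(i) The sum of $p_jw_j(u)$ over the regular requests $j\prec k$ is less than $1/5$.*

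*(ii) There is a day that lies in $I_j$ for every shifted request $j\prec k$ with $u\in R_j$.*

*Proof:* If $j$ is regular and $u\in R_j$, then $w_j(u)=1$, $a_j-u\le x_j/8$ and $u-b_j\ge7x_j/8$. Thus, request $j$ contributes at least $p_j=p_jw_j(u)$ to $M_k(u)$. The first part follows from (10).

For the second part, let $j\prec k$ and $j'\prec k$ be shifted requests with $u\in R_j\cap R_{j'}$. Suppose that $I_j\cap I_{j'}=\varnothing$. Then the sums defining $M_j(u)$ and $M_{j'}(u)$ in (8) run over disjoint sets of requests. By transitivity, all of their terms also appear in $M_k(u)$. Using (10), we get
$$\tfrac15>M_k(u)\ge M_j(u)+M_{j'}(u)\ge\tfrac15,$$
which is a contradiction. So the intervals in question intersect pairwise, and the latest of their first days lies in all of them. ■

### 4.3 Splitting the Levels into Blocks

By Lemma 4.3, apart from regular requests of small total weight, everything that can block request $k$ at level $u$ passes through one of three days. These are $s_k$, $f_k$ and the day in part (ii). It remains to limit the demand on individual days. Constraint (5) does so on average over the levels, but not at each level.

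For $\boldsymbol w\in[0,1]^{\mathcal K}$, define the load on day $\ell$ as $c_\ell(\boldsymbol w)=\sum_{k:\,\ell\in I_k}p_kw_k$. Since $p_k>0$ for all requests, a day has positive load exactly when it belongs to a request with $w_k>0$.

**Lemma 4.4 (Layers)** *In polynomial time, we can write any $\boldsymbol w\in[0,1]^{\mathcal K}$ as a sum of nonnegative vectors, called layers, with two properties. Each layer puts a load of at most $1/12$ on each day. At most $\lceil24\,c_\ell(\boldsymbol w)\rceil$ layers put a positive load on day $\ell$.*

*Proof:* Choose the first layer $\boldsymbol y$ to minimize $\sum_kp_ky_k$ subject to $\boldsymbol 0\le\boldsymbol y\le\boldsymbol w$ and $c_\ell(\boldsymbol y)\ge\min\{1/24,\ c_\ell(\boldsymbol w)\}$ for all $\ell$.

Suppose that $c_\ell(\boldsymbol y)>1/12$ for some day $\ell$. Consider the requests that contain $\ell$, with weights $p_ky_k$. Let $s$ be the first day such that those starting on or before $s$ weigh more than $1/24$. Let $f$ be the last day such that those ending on or after $f$ weigh more than $1/24$. Every day in $[s,f]$ then has a load above $1/24$.

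The requests containing $\ell$ that start before $s$ or end after $f$ weigh at most $1/12$ in total. Thus, some request with $y_k>0$ lies inside $[s,f]$. We can decrease $y_k$ slightly and remain feasible, contradicting optimality. So all loads of $\boldsymbol y$ are at most $1/12$.

We repeat with $\boldsymbol w-\boldsymbol y$. Each round either removes at least $1/24$ from the load on day $\ell$ or brings it to zero, which gives the second property. Since $c_\ell(\boldsymbol w)\le Q$, there are at most $24Q$ rounds. In the variables $p_ky_k$, each round is a linear program with an interval matrix, which is totally unimodular. Hence, if we use extreme point solutions, then the denominators do not grow from round to round. ■

**Lemma 4.5 (Disjoint Selection)** *Consider $m$ intervals of days with nonnegative weights, such that the intervals containing any one day have total weight at most one. In polynomial time, we can find a distribution over at most $m+1$ families of pairwise disjoint intervals that selects each interval with probability equal to its weight.*

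*Proof:* Process the intervals in order of their first days. Give each one a subset of $[0,1)$ whose measure is its weight, using the lowest points not given to previously processed intervals that overlap it. All of those intervals contain its first day, so there is enough room. Each step creates at most one new breakpoint in $[0,1)$. Draw a point uniformly from $[0,1)$ and select the intervals that were given this point. ■

We now have what we need to construct $\boldsymbol z$.

*Proof of Theorem 4.1:* The endpoints of the ranges $R_k$ divide $[0,1)$ into at most $2|\mathcal K|+1$ segments. On each segment, the vector $\boldsymbol w(u)=(w_k(u):k\in\mathcal K)$ is constant, and we split it into layers by Lemma 4.4.

For each segment $U$ and each of its layers $\boldsymbol y$, the days with $c_\ell(\boldsymbol y)>0$ form maximal runs of consecutive days. We call each run a *block*, label it with its segment and layer, and give it the weight $\frac25|U|$, where $|U|$ is the length of the segment. Each request with $y_k>0$ lies in exactly one block of the layer $\boldsymbol y$.

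By Lemma 4.4, the total weight of the blocks containing day $\ell$ is at most
$$\frac25\int_0^1\big(1+24\,c_\ell(\boldsymbol w(u))\big)\,du\;\overset{(a)}{=}\;\frac25\Big(1+\frac{24}{16}\sum_{k:\,\ell\in I_k}p_kx_k\Big)\;\overset{(b)}{\le}\;1,$$
where $(a)$ uses (9) and $(b)$ uses (5). Thus, Lemma 4.5 gives a random family of disjoint blocks. If $I_k$ lies in a selected block with layer $\boldsymbol y$, then we set $z_k=y_k$. Otherwise, we set $z_k=0$. Since the layers of each segment add up to $\boldsymbol w(u)$, we have
$$\mathbb E\{z_k\}=\frac25\int_0^1w_k(u)\,du=\frac{x_k}{40},$$
which is the first property.

For the second property, suppose that $z_k>0$. Let $\boldsymbol y$ be the layer of the selected block that contains $I_k$, and let $u$ be a level in its segment. We have $\boldsymbol y\le\boldsymbol w(u)$, so $u\in R_k$. The selected blocks are disjoint, so every $j\in\mathcal O(k)$ with $z_j>0$ lies in the same block as $k$. For such a request, $z_j=y_j$ and $u\in R_j$. It also belongs to at least one of three groups.

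- The requests that contain $s_k$ or $f_k$ contribute at most $2/12$ to $\sum_{j\in\mathcal O(k)}p_jz_j$, by Lemma 4.4.
- The regular requests $j\prec k$ contribute at most $1/5$, by Lemma 4.3(i).
- The shifted requests $j\prec k$ share a day by Lemma 4.3(ii), so they contribute at most $1/12$, by Lemma 4.4.

The total is at most $\frac15+\frac3{12}=\frac9{20}$. Every step takes polynomial time, and the number of blocks is polynomial. ■

## 5. Static Policy and Its Rollout

We combine the resources in three steps.

- **Solve the Linear Program:** Compute an optimal solution to (2)–(6).
- **Draw Offer Probabilities:** Independently for each resource $i$, draw the vector $\boldsymbol z_i$ in Theorem 4.1.
- **Construct Assortments:** Given these vectors, let $X_{ik}$ be independent Bernoulli variables with means $z_{ik}$. Set $S_k=\{i\in\mathcal N:X_{ik}=1\}$.

All draws take place before the selling horizon. In the proof of our main result, we also show how to replace them with deterministic choices.

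**Theorem 5.1 (Performance of the Static Policy)** *Under independent arrivals and Markov chain choice, a deterministic polynomial-time algorithm finds a static policy whose total expected revenue is at least*
$$\frac{21}{1600}\,\mathsf Z^*\;\ge\;\frac1{77}\,\mathsf{OPT}.$$
*The guarantee continues to hold if we remove the unavailable resources from each assortment before offering it.*

*Proof:* First, fix any $\boldsymbol X\in\{0,1\}^{\mathcal N\times\mathcal K}$ and consider the corresponding static policy, with or without the removal of unavailable resources. Define
$$B_{ik}=\sum_{j\in\mathcal O(k)}p_{ij}X_{ij},\qquad H_{ik}=\sum_{n\ne i}h^k_{ni}\,p_{nk}X_{nk}.$$

By (1), request $j$ books resource $i$ with probability at most $p_{ij}X_{ij}$. Thus, resource $i$ is available for request $k$ with probability at least $1-B_{ik}$.

Suppose that $X_{ik}=1$. Given any history in which resource $i$ is available over $I_k$, the assortment offered to request $k$ is a subset of $S_k$ that contains $i$. By (1), the request arrives and chooses $i$ with probability at least $[p_{ik}-H_{ik}]^+$. So it books resource $i$ with probability at least
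$$[p_{ik}-H_{ik}]^+\,(1-B_{ik})\;\ge\;p_{ik}-H_{ik}-p_{ik}B_{ik}.$$
Hence, the total expected revenue of the policy is at least
$$\Psi(\boldsymbol X)=\sum_{i\in\mathcal N}\sum_{k\in\mathcal K}r_{ik}\,X_{ik}\,\big(p_{ik}-H_{ik}-p_{ik}B_{ik}\big).$$

Next, let $\boldsymbol X$ be drawn as described before the theorem, so that $\mathbb E\{X_{ik}\}=x_{ik}/40$. We have
$$\mathbb E\{X_{ik}H_{ik}\}\;\overset{(a)}{=}\;\frac{x_{ik}}{40}\sum_{n\ne i}h^k_{ni}\,p_{nk}\,\frac{x_{nk}}{40}\;\overset{(b)}{\le}\;\frac{x_{ik}}{40}\cdot\frac{p_{ik}}{40},$$
$$\mathbb E\{X_{ik}B_{ik}\}\;\overset{(c)}{=}\;\mathbb E\Big\{z_{ik}\sum_{j\in\mathcal O(k)}p_{ij}z_{ij}\Big\}\;\overset{(d)}{\le}\;\frac{x_{ik}}{40}\cdot\frac9{20}.$$
Here, $(a)$ uses independence across the resources and $(b)$ uses (6). Equality $(c)$ holds because the offers are independent given $\boldsymbol z_i$, and $(d)$ is Theorem 4.1. Therefore,
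$$\mathbb E\{\Psi(\boldsymbol X)\}\;\ge\;\frac1{40}\Big(1-\frac1{40}-\frac9{20}\Big)\sum_{i\in\mathcal N}\sum_{k\in\mathcal K}r_{ik}\,p_{ik}\,x_{ik}\;=\;\frac{21}{1600}\,\mathsf Z^*.$$

Lastly, we apply the method of conditional expectations. We fix $\boldsymbol z_1,\dots,\boldsymbol z_N$ one at a time, and then the variables $X_{ik}$ one at a time. At each step, we choose a value that maximizes the conditional expectation of $\Psi$. Each $\boldsymbol z_i$ has polynomially many possible values and $\Psi$ is quadratic, so these conditional expectations can be computed exactly in polynomial time. We end with an $\boldsymbol X$ that satisfies $\Psi(\boldsymbol X)\ge\frac{21}{1600}\mathsf Z^*$. Proposition 3.1 and $21/1600>1/77$ complete the proof. ■

The rollout of a static policy is the greedy policy with respect to the value functions of that static policy. We use the following facts from Section 3 of Rusmevichientong et al. (2023). In their model, the value function of a static policy is a sum of terms, one for each resource and each of its maximal available intervals. These terms can be computed by dynamic programs with $O(T^2)$ states per resource and time period. The rollout policy earns at least as much as the static policy, and it can be chosen never to offer an unavailable resource.

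Each decision of the rollout policy requires solving one unconstrained assortment problem. Under Markov chain choice, this takes polynomial time; see Blanchet et al. (2016) and Feldman and Topaloglu (2017). We thus have the following corollary.

**Corollary 5.2 (Performance of the Rollout Policy)** *In the model of Rusmevichientong et al. (2023) with Markov chain choice, the rollout of the static policy in Theorem 5.1 runs in polynomial time, never offers an unavailable resource and obtains at least $\mathsf{OPT}/77$.*

## 6. Limits on Static Policies

The constant in Theorem 5.1 cannot be brought close to one. We give two examples. The first shows that the calendar carries useful information even with one resource. The second is a standard example from online matching.

**Proposition 6.1 (Loss from Ignoring the State)** *There is an instance with one resource and two days in which no static policy earns more than $\frac45\mathsf{OPT}$. For each $\epsilon>0$, there is an instance with one day and multinomial logit choice in which no static policy earns more than $(1-1/e+\epsilon)\,\mathsf{OPT}$.*

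*Proof:* In the first instance, customers always choose the resource when it is offered. There are three time periods, with one possible request in each:

| Period | Interval | Arrival probability | Revenue |
|---|---|---|---|
| 1 | $[1,1]$ | $1/2$ | 2 |
| 2 | $[2,2]$ | 1 | 1 |
| 3 | $[1,2]$ | 1 | 2 |

A policy can accept the first two requests if the first one arrives, and wait for the third otherwise. This earns $5/2$. A static policy that serves the second request cannot serve the third, so its expected revenue is at most $\frac12\cdot2+1=2$. One that does not serve the second request makes at most one booking, so it also earns at most 2.

In the second instance, there are $N$ resources and $NL$ time periods, each with an arrival probability of $1/L$. All revenues are one, and customers choose uniformly among the offered resources. Offering all available resources earns at least $N-\sqrt N$, because the number of arrivals has mean $N$ and variance at most $N$.

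Under a static policy, let $\pi_{iq}\le1/L$ be the probability that resource $i$ is chosen at time period $q$. We have $\sum_{i,q}\pi_{iq}\le N$ and $1-\pi_{iq}\ge(1-1/L)^{L\pi_{iq}}$. By Jensen's inequality, the revenue of this policy is
$$\sum_{i\in\mathcal N}\Big(1-\prod_q(1-\pi_{iq})\Big)\;\le\;N\big(1-(1-1/L)^L\big).$$
Taking $N$ and $L$ large gives the result. ■

## 7. Conclusion

Under independent arrivals and Markov chain choice, watching the calendar is worth at most a constant factor when unique resources are booked over intervals of days. A table of assortments computed in advance achieves a constant guarantee, and exact rollout preserves it. The dependence on stay lengths in earlier guarantees is therefore not inherent to static policies in this setting.

Several questions remain. The worst-case guarantee of the best static policy lies between $1/77$ and $1-1/e$, and we do not know its value. We have not tested our policy numerically. Our rounding for one resource makes no assumption on the choice model, but combining the resources uses Lemma 2.1, so we do not settle whether the adaptivity gap is bounded for every substitutable choice model. It would also be interesting to let customers choose among intervals. Two options in one assortment could then use the same resource, and the independence used in Section 5 would be lost.
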